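# Dense robust bilevel optimization: an additive approximation scheme, hardness and application

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study robust bilevel problems with bounded continuous variables, any number of linear followers, and polyhedral uncertainty. Each feasible set and each follower's uncertainty set is a box cut by a fixed number of arbitrary inequalities and by any number of *dense* inequalities, which have a constant normalized Slater slack. A fixed number of further inequalities may link the uncertain parameters of different followers.

For all fixed $\varepsilon,\delta>0$, we give a randomized polynomial-time algorithm whose solution has normalized worst-case value at least $z^\delta-\varepsilon$. Here $z^\delta$ is the optimum when each follower objective coefficient carries an additional uncertainty of $\pm\delta$. No dimension is fixed. In contrast, for $\delta=0$, estimating the optimum of a dense instance within an additive constant is $\Sigma_2^p$-hard.

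The algorithm applies to robust electricity tariff optimization with any number of consumers and periods, under box constraints and a fixed number of budget constraints. We also prove that scenario generation can require exponentially many iterations in this application, even with one consumer and one budget constraint.

**KEYWORDS**

Bilevel programming; robust optimization; approximation scheme; dense instances; computational complexity; demand response management

## 1. Introduction

In robust bilevel optimization, a leader commits to a decision, an adversary selects the uncertain data, and the followers then solve their own optimization problems. Kis, Kovács and Mészáros [1] study this model for pricing under polyhedral uncertainty. Their algorithm generates scenarios from a slightly extended uncertainty set. It stops with a solution that performs at least as well on the original set as the best solution does on the extended set. The extension serves to prove finite termination, and no polynomial bound on the running time results.

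We show that, for dense instances, such an extension changes the complexity of the problem. Without it, additive approximation is $\Sigma_2^p$-hard. With any fixed positive extension, every fixed additive error can be achieved in randomized polynomial time.

There are $T$ coordinates with positive weights $\nu_t$, and $M$ followers with positive weights $\omega_i$, where $\sum_t\nu_t=\sum_i\omega_i=1$. The basic case is $\nu_t=1/T$. We write

$$\langle a,b\rangle=\sum_{t=1}^T\nu_ta_tb_t,\qquad \|a\|=\sum_{t=1}^T\nu_t|a_t|.$$

A *box* is a product of $T$ non-empty closed subintervals of $[0,1]$, which may be single points. A function on a unit cube is *admissible* if it is affine in each variable separately and takes values in $[-1,1]$. The feasible sets of the leader, the adversary and the followers are

$$X=\{x\in B^X : A^Xx\le b^X,\ \langle a^X_j,x\rangle\le\beta^X_j\ \ \forall j\},\tag{1}$$

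$$U_i=\{u_i\in B^U_i : A^U_iu_i\le b^U_i,\ \langle a^U_{ij},u_i\rangle\le\beta^U_{ij}\ \ \forall j\},\tag{2}$$

$$U=\Big\{u\in U_1\times\dots\times U_M : \sum_iC_iu_i\le b^C\Big\},\tag{3}$$

$$Y_i(x,u_i)=\{y\in B^Y_i : A^Y_iy\le b^Y_i,\ g_{ij}(x,u_i,y)\le\beta^Y_{ij}\ \ \forall j\}.\tag{4}$$

The sets denoted by $B$ are boxes. The matrices denoted by $A$ and $C$ are arbitrary, and we call their inequalities *free rows*. The inequalities indexed by $j$ are *dense rows*. In these, $a^X_j,a^U_{ij}\in[-1,1]^T$, and

$$g_{ij}(x,u_i,y)=\sum_t\nu_t\,g_{ijt}(x_t,u_{it},y_t)$$

with admissible $g_{ijt}$. Thus both the coefficients and the right-hand sides of a follower's dense rows may depend on $x$ and $u_i$.

For a perturbation $e_i\in\mathbb R^T$, let $\Omega_i(x,u_i,e_i)$ be the set of optimal solutions of the linear program (LP)

$$\max\{\langle w_i(x,u_i)+e_i,\,y\rangle : y\in Y_i(x,u_i)\}.\tag{5}$$

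The leader's objective is $f(x,y)=\sum_i\omega_i\langle c_i(x),y_i\rangle$. The components $w_{it}(x_t,u_{it})$ and $c_{it}(x_t)$ are admissible, so $|f|\le1$. For $\delta\ge0$, put

$$F^\delta(x)=\inf\{f(x,y) : u\in U,\ e_i\in[-\delta,\delta]^T,\ y_i\in\Omega_i(x,u_i,e_i)\ \forall i\},\qquad z^\delta=\sup_{x\in X}F^\delta(x).\tag{6}$$

The robust bilevel problem is to maximize $F=F^0$ over $X$, and its supremum is $z^\star=z^0$. All data are rational, and $n$ is the input length. We let $m$ be the largest number of dense rows in any one of the sets (1), (2) and (4).

**Definition 1.1.** Let $r\ge1$ be an integer and $\gamma\in(0,1]$. An instance is *$(r,\gamma)$-dense* if

- (i) each of the matrices $A^X,A^U_i,A^Y_i,C_i$ has at most $r$ rows; and
- (ii) each of the sets $X$, $U$ and $Y_i(x,u_i)$, for $x\in X$ and $u_i\in U_i$, contains a point that satisfies all dense rows of that set with slack at least $\gamma$.

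With uniform weights, a dense row is an inequality with coefficients in $[-1,1]$ and Slater slack $\gamma T$. Free rows need no slack. If $m=0$, condition (ii) only requires non-empty sets.

**Definition 1.2.** In a *pricing instance*, $w_{it}=u_{it}-x_t$ and $c_{it}=x_t-p_t$ for a cost vector $p\in[0,1]^T$, and the sets $Y_i$ depend on neither $x$ nor $u$.

Pricing instances are the problems of [1] with non-negative follower variables, after scaling. For them, $z^\delta$ is the supremum under the extended uncertainty set $U+[-\delta,\delta]^{MT}$. The extension in [1] instead relaxes the right-hand sides that define $U$.

The model also contains pessimistic linear bilevel programs with bounded variables and no upper-level constraints on $y$, provided that their rows satisfy Definition 1.1. To see this, take $U$ to be a point. A linear term in $x$ in the leader's objective is represented by an extra follower whose box is the all-ones vector.

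**Main results.** For $(r,\gamma)$-dense instances and $\varepsilon,\delta\in(0,1]$, we compute $\hat x\in X$ and a number $\hat z$ such that, with probability at least $2/3$,

$$F(\hat x)\ \ge\ \hat z\ \ge\ z^\delta-\varepsilon.\tag{7}$$

The running time is $(m+2)^Kn^{O(r)}$, where $K$ is polynomial in $r,1/\gamma,1/\delta,1/\varepsilon$ (Theorem 4.4). The numbers of variables, followers, uncertain parameters and dense rows are all unrestricted. When $m=0$, the exponent of the input length does not depend on the accuracy.

For dense pricing instances with $p\in X$, the benchmark $z^\delta$ can be replaced by $z^\star$ (Theorem 5.1). Guarantee (7) covers both families of demand response instances tested in [1], at every size (Corollary 5.2).

Three lower bounds complement the algorithm.

- Scenario generation needs $2^{\Omega(T)}$ scenarios on a demand response instance with one consumer and one budget constraint (Proposition 5.3).
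- With $\delta=0$, estimating the optimum within $1/25$ is $\Sigma_2^p$-hard on $(1,1/4)$-dense pricing instances (Theorem 6.1).
- With slack $\gamma=1/T$, guarantee (7) is NP-hard to achieve for some constants $\varepsilon,\delta>0$ (Proposition 6.2).

**Organization of the paper.** Section 2 discusses earlier work. Section 3 develops the tools, and Section 4 presents and analyzes the algorithm. Pricing and demand response are treated in Section 5, and hardness in Section 6. Section 7 concludes.

## 2. Literature review

### 2.1. Robust bilevel optimization

Bilevel optimization under uncertainty is surveyed in [2]. Buchheim, Henke and Hommelsheim [3] prove $\Sigma_2^p$-hardness under interval uncertainty in the follower's objective. Buchheim and Henke [4] identify polynomial and NP-hard uncertainty sets for the bilevel continuous knapsack problem. Tariff optimization for demand response is NP-hard even without uncertainty [5].

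The method of [1] solves a sequence of mixed-integer programs, and is tested with up to 15 consumers and 15 periods. Its authors observe that few scenarios suffice in their experiments, and ask how general this is. They also identify an a priori accuracy guarantee, larger instances and uncertain constraint coefficients as open directions.

### 2.2. Approximation algorithms for bilevel problems

Caprara et al. [6] give an approximation scheme for a $\Sigma_2^p$-complete special case of knapsack interdiction. Chen, Wu and Zhang [7] obtain one for knapsack interdiction with a fixed number of leader budgets. In these problems, the two objectives are exactly opposed.

Buchheim, Henke and Irmai [8] give a pseudo-polynomial additive scheme for a stochastic bilevel continuous knapsack problem. Sankaranarayanan and Vatsalya [9] derive approximation algorithms for integer bilevel programs from proximity bounds. Chan, Lin and Saxe [10] reduce large bilevel models by sampling followers.

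### 2.3. Origins of the techniques

Our candidate lists use the exhaustive sampling method of Arora, Karger and Karpinski [11] for dense single-level problems. Proposition 3.4 is similar in spirit to the transfer of colorings between similar dense graphs by Lovász and Vesztergombi [12]. Its proof uses sparse mixed strategies, as in [13]. The packing argument in Appendix A is Dudley's [14].

Perturbing the follower's objective by the leader's goes back to Molodtsov [15]. The resulting difference quotient appears in penalty methods such as [16]. The proportional discount in Theorem 5.1 is known in mechanism design [17,18].

### 2.4. Positioning of the paper

Exhaustive sampling in [11] applies to smooth polynomials. Our objective $F$ is discontinuous, and is defined by two nested optimization problems. We replace it by a function that lies between $F^\delta$ and $F$. We then show that this function is approximately determined by polynomially many averages of univariate functions of $x$, while all constraints are kept exactly.

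We are not aware of an earlier approximation scheme for dense linear bilevel programs, robust or deterministic, or for the demand response problem of [1] with unrestricted $M$ and $T$. Unlike the method of [1], ours requires density and loses an additional $\varepsilon$.

## 3. Preliminaries

Throughout Sections 3 and 4, the instance is $(r,\gamma)$-dense and $\delta\in(0,1]$. We use an accuracy parameter $\eta\in(0,1]$ with $1/\eta$ an integer. The symbol $O^*(1)$ denotes a quantity bounded by a polynomial in $r$ and $1/\eta$. Drawing from an explicitly given rational distribution counts as an elementary step.

### 3.1. A surrogate objective

For $x\in X$, $u_i\in U_i$ and $\lambda\in\{0,\delta\}$, define

$$h_i^\lambda(x,u_i)=\max\{\langle w_i(x,u_i)-\lambda c_i(x),y\rangle : y\in Y_i(x,u_i)\},$$

$$D_i(x,u_i)=\frac{h_i^0(x,u_i)-h_i^\delta(x,u_i)}{\delta},\qquad \varphi(x)=\inf_{u\in U}\sum_i\omega_iD_i(x,u_i).$$

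Each value of $D_i$ is obtained by solving two LPs.

**Proposition 3.1.** *We have $|D_i|\le1$, and $F^\delta(x)\le\varphi(x)\le F(x)$ for every $x\in X$.*

**Proof.** Take any $y\in\Omega_i(x,u_i,0)$ and $y'\in\Omega_i(x,u_i,-\delta c_i(x))$. Inserting each vector into the other LP gives

$$h_i^\delta\ge h_i^0-\delta\langle c_i(x),y\rangle,\qquad h_i^0\ge h_i^\delta+\delta\langle c_i(x),y'\rangle.$$

Hence $\langle c_i(x),y'\rangle\le D_i(x,u_i)\le\langle c_i(x),y\rangle$, and in particular $|D_i|\le1$. Since $-\delta c_i(x)\in[-\delta,\delta]^T$, taking weighted sums and infima proves the rest. □

### 3.2. Tests

**Definition 3.2.** Let $v$ be a tuple of at most three vectors in $[0,1]^T$, and let $v_t$ collect their $t$-th entries. A *test* is a function

$$S(v)=\sum_t\nu_tS_t(v_t),$$

where each $S_t$ takes values in $[-1,1]$ and is 2-Lipschitz in each variable. For a finite non-empty family $\mathcal S$ of tests, let

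$$d_{\mathcal S}(v,v')=\max_{S\in\mathcal S}|S(v)-S(v')|.$$

Admissible functions may serve as the $S_t$. The function $d_{\mathcal S}$ satisfies the triangle inequality. Replacing one argument $b$ of a test by $b'$ changes its value by at most $2\|b-b'\|$.

We use the following standard consequence of Hoeffding's lemma [19, Chapter 2]. Suppose that each of $Z_1,\dots,Z_N$ has the form $\sum_l\alpha_l(W_l-\mathbb EW_l)$, where the $W_l\in[-1,1]$ are independent and $\sum_l\alpha_l^2\le1/s$. The $Z_j$ may depend on one another. Then

$$\mathbb E\max_j|Z_j|\le\sqrt{2\ln(2N)/s}.\tag{8}$$

The next statements share some notation. Let a box $B$, an integer $N\ge1$ and a number $\rho=1/q$ with $q$ an integer be given. Let $\Gamma_t$ consist of the midpoints of $q$ equal subintervals of the $t$-th side of $B$, and put $\Gamma=\prod_t\Gamma_t$. Every $v\in B$ has a *rounding* $\bar v\in\Gamma$ with $\|v-\bar v\|\le\rho$. Put

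$$s=\lceil2\ln(2N)/\rho^2\rceil,\qquad H=\{t:\nu_t>1/s\}.$$

Then $|H|\le s$. For a distribution $\mu$ on $\Gamma$, let $S(\mu)$ be the expectation of $S$. It depends only on the coordinate marginals of $\mu$, and is linear in them.

**Observation 3.3.** *Let $\mu$ be a product distribution on $\Gamma$ that is deterministic on $H$. For a family $\mathcal S$ of at most $N$ tests and $v$ drawn from $\mu$,*

$$\mathbb E\max_{S\in\mathcal S}|S(v)-S(\mu)|\le\rho.$$

This is (8), because $\sum_{t\notin H}\nu_t^2\le1/s$.

The following proposition eliminates a block of variables. It says that if $a$ and $a'$ nearly agree on a suitable family of tests, then every reply to $a$ can be imitated by a reply to $a'$.

**Proposition 3.4.** *Let $\mathcal S$ be a family of $N$ tests in $(a,b)$, where $b$ is a single vector, and let $B$ be a box. One can construct a family $\mathcal S'$ of $(2N)^{O^*(1)}$ tests in $a$ with the following property. For all $a,a'$ and $b\in B$, there is $b'\in B$ such that*

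$$d_{\mathcal S}\big((a,b),(a',b')\big)\le d_{\mathcal S'}(a,a')+\eta.$$

**Proof.** Take $\rho=\eta/5$, and let $\mathcal S^\pm$ consist of the tests in $\mathcal S$ and their negatives. For a distribution $\pi$ on $\mathcal S^\pm$, let $S^\pi=\sum_S\pi(S)S$. For a pattern $\sigma\in\prod_{t\in H}\Gamma_t$, define

$$V^{\pi,\sigma}(a)=\min\{S^\pi(a,b) : b\in\Gamma,\ b_H=\sigma\}.$$

The minimum is taken coordinate by coordinate, and a minimum of 2-Lipschitz functions is 2-Lipschitz. Thus $V^{\pi,\sigma}$ is a test.

Let $k=\lceil2\ln(2q)/\rho^2\rceil$. The family $\mathcal S'$ consists of all $V^{\pi,\sigma}$ for which $\pi$ is uniform on a multiset of $k$ tests. It has at most $(2N)^kq^s=(2N)^{O^*(1)}$ members.

Fix $a,a',b$, and write $\Delta=d_{\mathcal S'}(a,a')$. Let $\pi$ be arbitrary, and let $\hat\pi$ be the empirical distribution of $k$ independent samples from $\pi$. Applying (8) to the at most $q$ points of each $\Gamma_t$ gives

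$$\mathbb E\,|V^{\pi,\sigma}(a)-V^{\hat\pi,\sigma}(a)|\le\sum_t\nu_t\,\mathbb E\max_{\tau\in\Gamma_t}|S_t^\pi(a_t,\tau)-S_t^{\hat\pi}(a_t,\tau)|\le\rho.$$

The same holds at $a'$. Since $V^{\hat\pi,\sigma}\in\mathcal S'$, it follows that

$$|V^{\pi,\sigma}(a)-V^{\pi,\sigma}(a')|\le\Delta+2\rho\qquad\text{for all }\pi,\sigma.$$

Now choose $\sigma=\bar b_H$. For every $\pi$,

$$V^{\pi,\sigma}(a')\le S^\pi(a,\bar b)+\Delta+2\rho\le S^\pi(a,b)+\Delta+4\rho.\tag{9}$$

Consider the finite game in which the maximizer picks $S\in\mathcal S^\pm$, the minimizer picks $b'\in\Gamma$ with $b'_H=\sigma$, and the payoff is $S(a',b')-S(a,b)$. By (9), its value is at most $\Delta+4\rho$. The minimax theorem therefore gives a distribution $\mu$ of $b'$ such that

$$|\mathbb E_\mu S(a',b')-S(a,b)|\le\Delta+4\rho\qquad\text{for all }S\in\mathcal S.$$

We may replace $\mu$ by the product of its marginals. By Observation 3.3, some $b'$ has all values $S(a',b')$ within $\rho$ of their expectations. This $b'$ gives the bound $\Delta+5\rho=\Delta+\eta$. □

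Each component of a new test is a minimum of at most $q$ averages of $k$ old components or their negatives. We apply the construction only twice in succession, so all tests below can be evaluated efficiently.

**Proposition 3.5.** *Let $\mathcal S_1,\dots,\mathcal S_\ell$ be families of at most $N$ tests in one vector, let $\alpha$ be a probability vector of length $\ell$, and let $B$ be a box. By solving $(2N)^{O^*(1)}$ LPs of size polynomial in $\ell,N,T,1/\eta$, one can generate a random list of $(2N)^{O^*(1)}$ points of $B$ with the following property. For each fixed $v^*\in B$, with probability at least $1/2$, some listed point $v$ satisfies*

$$\sum_i\alpha_i\,d_{\mathcal S_i}(v,v^*)\le\eta.$$

**Proof.** Take $\rho=\eta/10$. Draw $t_1,\dots,t_s$ independently from $\nu$, and put $J=H\cup\{t_1,\dots,t_s\}$. For each of the at most $q^{2s}$ patterns $\sigma\in\prod_{t\in J}\Gamma_t$, form the estimates

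$$\hat S=\frac1s\sum_{l=1}^sS_{t_l}(\sigma_{t_l}).$$

Among the product distributions $\mu$ on $\Gamma$ that equal $\sigma$ on $H$, minimize

$$\sum_i\alpha_i\max_{S\in\mathcal S_i}|S(\mu)-\hat S|.$$

This is an LP in the marginals. Draw $v$ from an optimal $\mu$, and add it to the list.

Let $\bar v$ be the rounding of $v^*$, and consider the pattern $\sigma=\bar v_J$. Define

$$\Delta_1=\sum_i\alpha_i\max_{S\in\mathcal S_i}|S(\bar v)-\hat S|,\qquad \Delta_2=\sum_i\alpha_i\max_{S\in\mathcal S_i}|S(v)-S(\mu)|.$$

Inequality (8) gives $\mathbb E\Delta_1\le\rho$, and Observation 3.3 gives $\mathbb E\Delta_2\le\rho$. The point mass at $\bar v$ is feasible for the LP, so its optimum is at most $\Delta_1$. Hence

$$\sum_i\alpha_id_{\mathcal S_i}(v,v^*)\le\Delta_2+2\Delta_1+2\rho.$$

The expectation of the right-hand side is at most $5\rho=\eta/2$. Markov's inequality completes the proof. □

The length of the list does not depend on the number of families.

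### 3.3. Restoring feasibility

Free rows may be badly scaled or may form equations. Nevertheless, a bounded number of tests controls the distance needed to satisfy them exactly.

**Proposition 3.6.** *Let $A$ have $T$ columns and at most $2r$ rows. In time $2^{O^*(1)}n^{O(r)}$, one can construct a non-empty set $\Theta(A)\subset[-1,1]^T$ of size $2^{O^*(1)}$ with the following property. For every box $B$ and all $v,v'\in B$, there is $v''\in B$ such that*

$$Av''=Av,\qquad \|v''-v'\|\le\max_{\theta\in\Theta(A)}|\langle\theta,v'-v\rangle|+\eta.$$

The proof is given in Appendix A.

For $i\in\{1,\dots,M\}$, let $\mathcal R_i$ consist of the linear tests $\langle a^U_{ij},\cdot\rangle$ and $\langle\theta,\cdot\rangle$, where $\theta\in\Theta(A)$ and $A$ contains the rows of both $A^U_i$ and $C_i$. Define $\mathcal R_0$ in the same way from the $a^X_j$ and $A^X$.

**Corollary 3.7.** *Let $u\in U$, and let $u'_i\in B^U_i$ satisfy $d_{\mathcal R_i}(u_i,u'_i)\le\Delta$ for every $i$. Then there is $\hat u\in U$ with*

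$$\|\hat u_i-u'_i\|\le3(\Delta+\eta)/\gamma\qquad\text{for every }i.$$

*Similarly, if $x\in X$, $v\in B^X$ and $d_{\mathcal R_0}(x,v)\le\Delta$, then $v$ is within distance $3(\Delta+\eta)/\gamma$ of $X$.*

**Proof.** Proposition 3.6 gives $u''_i\in B^U_i$ with $A^U_iu''_i=A^U_iu_i$, $C_iu''_i=C_iu_i$ and $\|u''_i-u'_i\|\le\Delta+\eta$. Thus $u''$ satisfies all free rows, including (3). It violates each dense row by at most $2\Delta+\eta$.

Let $u^\circ\in U$ have slack $\gamma$ in all dense rows, and put $\kappa=\min\{1,(2\Delta+\eta)/\gamma\}$. Then $\hat u=(1-\kappa)u''+\kappa u^\circ$ lies in $U$, and

$$\|\hat u_i-u'_i\|\le\Delta+\eta+\kappa\le3(\Delta+\eta)/\gamma.$$

The argument for $X$ is the same. □

## 4. Generic solution method

### 4.1. Definition of the algorithm

We may assume that $1/\gamma$, $1/\delta$ and $1/\varepsilon$ are integers. Indeed, decreasing $\gamma$ preserves density, and decreasing $\delta$ or $\varepsilon$ strengthens (7). Set

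$$\Lambda=\frac{40}{\gamma\delta},\qquad \xi=\frac{\varepsilon\gamma}{100\Lambda},\qquad \eta=\frac{\gamma\xi^2}{20}.\tag{10}$$

**(1) Construct the tests.** For each follower $i$, build three families.

- The family $\mathcal S_i^3$, in $(x,u_i,y)$, consists of $\langle w_i(x,u_i),y\rangle$, $\langle c_i(x),y\rangle$, all $g_{ij}$, and $\langle\theta,y\rangle$ for $\theta\in\Theta(A^Y_i)$.
- The family $\mathcal S_i^2$, in $(x,u_i)$, is obtained by eliminating $y\in B^Y_i$ from $\mathcal S_i^3$ with Proposition 3.4, and then adding $\mathcal R_i$.
- The family $\mathcal S_i^1$, in $x$, is obtained by eliminating $u_i\in B^U_i$ from $\mathcal S_i^2$.

We write $d_i^3,d_i^2,d_i^1$ for the corresponding distances.

**(2) Generate candidate decisions.** Run the procedure of Proposition 3.5 twice on $B^X$, giving weight $1/2$ to $\mathcal R_0$ and weight $\omega_i/2$ to $\mathcal S_i^1$. Replace each listed point by a nearest point of $X$ in the norm $\|\cdot\|$, which is an LP. Call the resulting list $L$.

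**(3) Evaluate the candidates.** For each $x\in L$, compute a number $\psi(x)$ as follows.

(a) For each $i$, run the procedure of Proposition 3.5 on $B^U_i$ with the single family $\mathcal S_i^2$, keeping $x$ fixed. Let $L_i$ be the union of the lists from $\lceil\log_2(12M|L|)\rceil$ independent runs.

(b) For $v\in L_i$, let

$$P_{iv}=\{u_i\in U_i:\|u_i-v\|\le6\eta/\gamma\}.$$

Discard $v$ if $P_{iv}$ is empty. Otherwise, choose $u^{iv}\in P_{iv}$, compute $D_{iv}=D_i(x,u^{iv})$, and define

$$Z_{iv}=\{(\omega_iD_{iv},\,C_iu_i):u_i\in P_{iv}\}.$$

(c) Call follower $i$ *large* if $\omega_i>\eta/(r+1)$, and *small* otherwise. For every choice of points $v(i)\in L_i$ for the large followers, solve

$$\min\Big\{\sum_i\zeta_i:\ \sum_i\chi_i\le b^C,\ \ (\zeta_i,\chi_i)\in Z_{i,v(i)}\ (i\text{ large}),\ \ (\zeta_i,\chi_i)\in\operatorname{conv}\bigcup_{v\in L_i}Z_{iv}\ (i\text{ small})\Big\}.\tag{11}$$

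The convex hull of a union of polytopes has an extended formulation of size linear in their total description size [20], so (11) is an LP. Let $\psi(x)$ be the least optimum found. If all these LPs are infeasible, put $\psi(x)=1$.

**(4) Return** a maximizer $\hat x$ of $\psi$ on $L$, together with $\hat z=\psi(\hat x)-\varepsilon/4$.

### 4.2. Key properties

The first property concerns one follower. The two inputs being compared may be far apart in norm.

**Proposition 4.1.** *For all $(x,u_i),(x',u'_i)\in X\times U_i$,*

$$|D_i(x,u_i)-D_i(x',u'_i)|\le\Lambda\Big(d_i^2\big((x,u_i),(x',u'_i)\big)+\eta\Big).$$

**Proof.** Let $\Delta$ be the distance on the right. Fix $\lambda\in\{0,\delta\}$, and let $y$ attain $h_i^\lambda(x,u_i)$. By Proposition 3.4, there is $y'\in B^Y_i$ with

$$d_i^3\big((x,u_i,y),(x',u'_i,y')\big)\le\Delta+\eta.$$

The tests from $\Theta(A^Y_i)$ belong to $\mathcal S_i^3$. Hence Proposition 3.6 gives $y''\in B^Y_i$ with $A^Y_iy''=A^Y_iy$ and $\|y''-y'\|\le\Delta+2\eta$. Consequently,

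$$d_i^3\big((x,u_i,y),(x',u'_i,y'')\big)\le3\Delta+5\eta\le\Delta',\qquad\text{where }\Delta'=5(\Delta+\eta).$$

At $(x',u'_i)$, the point $y''$ satisfies the free rows and violates each dense row by at most $\Delta'$. Its objective value is at least $h_i^\lambda(x,u_i)-2\Delta'$.

Let $y^\circ\in Y_i(x',u'_i)$ have slack $\gamma$, and put $\kappa=\min\{1,\Delta'/\gamma\}$. The dense rows are affine in $y$, so $(1-\kappa)y''+\kappa y^\circ\in Y_i(x',u'_i)$. The objective coefficients lie in $[-2,2]$, so this step loses at most $2\kappa$. Therefore

$$h_i^\lambda(x',u'_i)\ge h_i^\lambda(x,u_i)-4\Delta'/\gamma.$$

By symmetry, the two values differ by at most $20(\Delta+\eta)/\gamma$. Adding the bounds for $\lambda=0$ and $\lambda=\delta$ and dividing by $\delta$ proves the claim. □

We next pass through the adversary's minimization.

**Proposition 4.2.** *If $x,x'\in X$ and $\sum_i\omega_id_i^1(x,x')\le\xi^2$, then $|\varphi(x)-\varphi(x')|\le\varepsilon/4$.*

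**Proof.** Call $i$ *good* if $d_i^1(x,x')\le\xi$. The other followers have total weight at most $\xi$.

Take any $u\in U$. For good $i$, Proposition 3.4 gives $u'_i\in B^U_i$ with

$$d_i^2\big((x,u_i),(x',u'_i)\big)\le\xi+\eta\le2\xi.$$

For the other followers, put $u'_i=u_i$. Since $\mathcal R_i\subseteq\mathcal S_i^2$, Corollary 3.7 applies with $\Delta=2\xi$. It gives $\hat u\in U$ with $\|\hat u_i-u'_i\|\le9\xi/\gamma$ for all $i$.

For good $i$, we thus have $d_i^2((x,u_i),(x',\hat u_i))\le20\xi/\gamma$. Proposition 4.1 yields

$$D_i(x',\hat u_i)\le D_i(x,u_i)+21\Lambda\xi/\gamma.$$

For the other followers, the difference is at most 2. Hence, by (10),

$$\varphi(x')\le\sum_i\omega_iD_i(x,u_i)+0.21\varepsilon+2\xi\le\sum_i\omega_iD_i(x,u_i)+\varepsilon/4.$$

Take the infimum over $u$, and then exchange $x$ and $x'$. □

### 4.3. Determining the solution quality

We use the Shapley–Folkman lemma [21]. It states that, for finitely many sets $Z_i\subset\mathbb R^k$, every point of $\sum_i\operatorname{conv}Z_i$ is a sum of points of the sets $\operatorname{conv}Z_i$, all but at most $k$ of which belong to the respective $Z_i$.

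**Proposition 4.3.** *Given $L$, with probability at least $11/12$ we have $|\psi(x)-\varphi(x)|\le\varepsilon/4$ for every $x\in L$.*

**Proof.** Fix $x\in L$, and put $\varepsilon'=25\Lambda\eta/\gamma$. By (10), $\varepsilon'+2\eta\le\varepsilon/4$.

Two points of $P_{iv}$ are at distance at most $12\eta/\gamma$, so their test values differ by at most $24\eta/\gamma$. Proposition 4.1 gives

$$|D_i(x,u_i)-D_{iv}|\le\varepsilon'\qquad\text{for all }u_i\in P_{iv}.\tag{12}$$

*Upper bound on $\psi(x)$.* Fix $u^*\in U$ with $\sum_i\omega_iD_i(x,u_i^*)\le\varphi(x)+\eta$. Except with probability $1/(12|L|)$, each list $L_i$ from Step 3(a) contains a point $v_i$ with

$$d_i^2\big((x,v_i),(x,u^*_i)\big)\le\eta.$$

Assume that this event occurs. Corollary 3.7 gives $\hat u\in U$ with $\hat u_i\in P_{iv_i}$ for every $i$. In particular, no $v_i$ is discarded. The test distance between $(x,u^{iv_i})$ and $(x,u_i^*)$ is at most $13\eta/\gamma$, so $D_{iv_i}\le D_i(x,u_i^*)+\varepsilon'$ by Proposition 4.1. The pairs $(\omega_iD_{iv_i},C_i\hat u_i)$ are feasible in one of the LPs (11). Therefore

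$$\psi(x)\le\varphi(x)+\eta+\varepsilon'.$$

*Lower bound on $\psi(x)$.* Take a solution of (11) with value $\psi(x)$, and apply the Shapley–Folkman lemma to the sum over the small followers. The dimension is at most $r+1$. We may therefore assume that $(\zeta_i,\chi_i)$ belongs to a single set $Z_{iv}$ for all followers except at most $r+1$ small ones.

For a non-exceptional follower, there is $u_i\in P_{iv}$ with $C_iu_i=\chi_i$. By (12), it satisfies $\omega_iD_i(x,u_i)\le\zeta_i+\omega_i\varepsilon'$.

For an exceptional follower, convexity of $U_i$ gives $u_i\in U_i$ with $C_iu_i=\chi_i$. Since $|D_i|\le1$, it satisfies $\omega_iD_i(x,u_i)\le\zeta_i+2\omega_i$.

The resulting $u$ belongs to $U$, and the exceptional followers have total weight at most $\eta$. Thus

$$\varphi(x)\le\psi(x)+\varepsilon'+2\eta.$$

A union bound over $x\in L$ finishes the proof. □

**Theorem 4.4.** *For an $(r,\gamma)$-dense instance and $\varepsilon,\delta\in(0,1]$, the algorithm returns $\hat x\in X$ and $\hat z$ such that, with probability at least $2/3$,*

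$$F(\hat x)\ge\hat z\ge z^\delta-\varepsilon.$$

*Its running time is $(m+2)^Kn^{O(r)}$, where $K$ is polynomial in $r,1/\gamma,1/\delta,1/\varepsilon$. It evaluates at most $(m+2)^K$ candidate decisions, whatever the values of $M$ and $T$.*

**Proof.** By Proposition 3.1, there is $x^*\in X$ with $\varphi(x^*)\ge z^\delta-\varepsilon/4$. With probability at least $3/4$, Step 2 generates a point $v$ with

$$d_{\mathcal R_0}(v,x^*)\le2\eta,\qquad \sum_i\omega_id_i^1(v,x^*)\le2\eta.$$

By Corollary 3.7, its replacement $x\in L$ satisfies $\|x-v\|\le9\eta/\gamma$. Hence

$$\sum_i\omega_id_i^1(x,x^*)\le2\eta+18\eta/\gamma\le\xi^2.$$

Proposition 4.2 gives $\varphi(x)\ge z^\delta-\varepsilon/2$.

With probability at least $3/4-1/12=2/3$, both this event and the conclusion of Proposition 4.3 hold. Then

$$F(\hat x)\ge\varphi(\hat x)\ge\hat z\ge\psi(x)-\varepsilon/4\ge\varphi(x)-\varepsilon/2\ge z^\delta-\varepsilon.$$

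It remains to bound the running time. The families $\mathcal R_i$ and $\mathcal S_i^3$ have at most $m+2+2^{O^*(1)}$ members. By Propositions 3.4 and 3.5, the families $\mathcal S_i^2$, $\mathcal S_i^1$ and the list $L$ have size $(m+2)^{O^*(1)}$. Each $L_i$ has size $(m+2)^{O^*(1)}\ln(2M)$.

There are at most $k=(r+1)/\eta$ large followers, and $(\ln(2M))^k\le2M\,k!$. So Step 3(c) solves at most $(m+2)^{O^*(1)}M$ LPs. Every LP in the algorithm has encoding length $(m+2)^{O^*(1)}n^{O(1)}$. Constructing the sets $\Theta(A)$ takes time $2^{O^*(1)}n^{O(r)}$. Finally, $1/\eta$ is polynomial in $1/\gamma,1/\delta,1/\varepsilon$ by (10). □

## 5. Application to Demand Response Management

### 5.1. Comparison with the original supremum

In a pricing instance, $F(x)$ is defined for every $x\in[0,1]^T$. A small proportional discount of all margins can replace the extension of the uncertainty set.

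**Theorem 5.1.** *Consider an $(r,\gamma)$-dense pricing instance. Let $\varepsilon\in(0,1]$ and $\lambda=\varepsilon/3$. In time $(m+2)^Kn^{O(r)}$, with $K$ polynomial in $r,1/\gamma,1/\varepsilon$, one can compute*

$$\hat x\in(1-\lambda)X+\lambda p$$

*such that $F(\hat x)\ge z^\star-\varepsilon$ with probability at least $2/3$. The vector $\hat x$ is within $\varepsilon/3$ of $X$ in the maximum norm. If $p\in X$, then $\hat x\in X$.*

**Proof.** Put $\delta=\lambda^2$. For $x\in X$, let $x'=(1-\lambda)x+\lambda p$. Take any $u\in U$, $e_i\in[-\delta,\delta]^T$ and $y'_i\in\Omega_i(x',u_i,e_i)$, and choose $y_i\in\Omega_i(x,u_i,0)$. Optimality gives

$$\langle u_i-x,\,y_i-y'_i\rangle\ge0,\qquad \langle u_i-x+\lambda(x-p)+e_i,\,y'_i-y_i\rangle\ge0.$$

Adding these inequalities yields $\langle x-p,y'_i-y_i\rangle\ge-\delta/\lambda=-\lambda$. Since $|f|\le1$,

$$f(x',y')=(1-\lambda)f(x,y')\ge f(x,y')-\lambda\ge f(x,y)-2\lambda\ge F(x)-2\lambda.$$

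Thus the supremum of $F^\delta$ over $X'=(1-\lambda)X+\lambda p$ is at least $z^\star-2\lambda$.

The set $X'$ has the form (1), with the same row coefficients and with slack $(1-\lambda)\gamma\ge\gamma/2$. Apply Theorem 4.4 to $X'$ with accuracy $\lambda$. The last two assertions follow from $|x_t-p_t|\le1$ and the convexity of $X$. □

### 5.2. Application of the generic algorithm

We recall the demand response problem of [1] in its original units. A retailer buys electricity at prices $p_t$ and announces a tariff $x\in X$. Consumer $i$ maximizes $\sum_t(u_{it}-x_t)y_{it}$ subject to

$$0\le\underline y_{it}\le y_{it}\le\bar y_{it},\qquad \underline d_i\le\sum_ty_{it}\le\bar d_i.$$

The retailer maximizes the worst case of $\sum_{i,t}(x_t-p_t)y_{it}$ over $u\in U$ and over all optimal responses. All feasible sets are assumed to be non-empty.

Let an interval of length $R$ contain all wholesale prices and all bounds on tariffs and utilities. Choose weights $\nu_t$ and numbers $E_i>0$ with $\bar y_{it}\le E_i\nu_t$, and put $E=\sum_iE_i$. For example, with $\nu_t=1/T$ and $E_i=T\max_t\bar y_{it}$, the number $E$ is the energy used when every consumer draws its peak power throughout the horizon.

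**Corollary 5.2.** *Suppose that $X$ is given by bounds on the variables and at most $r$ further inequalities. Suppose that $U$ is given by bounds on the variables, at most $r$ inequalities for each consumer, and at most $r$ inequalities linking the consumers. Let $\varepsilon,\delta\in(0,1]$.*

*In time $2^{\operatorname{poly}(r,1/\delta,1/\varepsilon)}n^{O(r)}$, one can compute a tariff in $X$ whose worst-case profit over $U$ is, with probability at least $2/3$, at most $\varepsilon RE$ below the supremum for the uncertainty set $U+[-\delta R,\delta R]^{MT}$. If $p\in X$, the same holds with the supremum for $U$ itself.*

**Proof.** Map the given interval affinely onto $[0,1]$, and substitute $y_{it}=E_i\nu_ty'_{it}$. Denote scaled quantities by primes. Consumer $i$ maximizes $RE_i\langle u'_i-x',y'_i\rangle$. With $\omega_i=E_i/E$, the profit equals $RE\,f(x',y')$.

Treat all inequalities other than variable bounds as free rows. We obtain a $(\max\{r,2\},1)$-dense pricing instance with $m=0$. Apply Theorem 4.4 or Theorem 5.1. □

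Both the independent-follower and the dependent-follower instances of [1, Section 6.2] satisfy the assumptions on $X$ and $U$ with $r=1$.

Theorem 4.4 also allows any number of bounds on partial sums $\sum_{t\in J}y_{it}$, such as storage limits. These are dense rows, provided that some feasible schedule of consumer $i$ satisfies all of them with slack $\gamma E_i$. The running time then remains polynomial for fixed $r,\gamma,\delta,\varepsilon$.

### 5.3. A sample instance requiring exponentially many scenarios

In Corollary 5.2, the number of candidate tariffs is independent of $M$ and $T$. We show that no such bound holds for scenarios. Take one consumer, uniform weights, $p=0$, and

$$X=Y=[0,1]^T,\qquad U=\Big\{u\in[0,1]^T:\sum_tu_t\ge T/2\Big\}.$$

For $u\in\mathbb R^T$, let $\tilde u$ be its coordinatewise truncation to $[0,1]$.

**Proposition 5.3.** *Let $T\ge200$. Then $z^\star\le0.095$. On the other hand, let $U^D$ be any set of fewer than $\exp(T/5000)$ vectors, each satisfying $\sum_t\tilde u_t\ge0.47T$. Then some tariff earns at least $0.1$ for every scenario in $U^D$ and every optimal response.*

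**Proof.** Fix $x\in X$, and consider the LP

$$\min\Big\{\sum_tx_ty_t:\ y\in[0,1]^T,\ \sum_t\big(x_t+y_t(1-x_t)\big)\ge T/2\Big\}.$$

A feasible solution is $y_t=(1/2-x_t)/(1-x_t)$ for $x_t<1/2$, and $y_t=0$ otherwise. It satisfies $x_ty_t\le0.09$, because $x_t^2-0.59x_t+0.09>0$. So the optimum is at most $0.09T$.

An optimal vertex has at most one fractional entry. Round it up to obtain a feasible binary $y$, and put $u_t=x_t+y_t(1-x_t)$. Then $u\in U$. Moreover, $y$ is an optimal response, since $u_t=x_t$ where $y_t=0$, and $u_t\ge x_t$ elsewhere. Hence $F(x)\le0.09+1/T\le0.095$.

Now draw $x$ uniformly from $[0,1]^T$. In scenario $u\in U^D$, every optimal response earns at least

$$\frac1T\sum_tx_t\,\mathbf 1[x_t<u_t].$$

By convexity, the expectation of this average is $\frac1{2T}\sum_t\tilde u_t^2\ge0.47^2/2>0.11$. Its terms are independent and lie in $[0,1]$. By Hoeffding's inequality, it falls below $0.1$ with probability at most $\exp(-T/5000)$. A union bound over $U^D$ proves the claim. □

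The extended set of [1, Definition 3.7] is here given by $-\delta\le u_t\le1+2\delta$ and $\sum_tu_t\ge(1-\delta)T/2-\delta$. For $\delta\le0.01$ and $T\ge200$, all its points satisfy $\sum_t\tilde u_t\ge0.47T$.

The algorithm of [1] adds one scenario per iteration, and stops only when the value of its best solution reaches the optimum of the scenario problem. It therefore needs at least $\exp(T/5000)$ iterations on this instance, however the scenarios are selected. This bound uses no complexity assumption.

## 6. Computational Complexity

### 6.1. Without the extension, dense instances are $\Sigma_2^p$-hard to approximate

Guarantee (7) with $\delta=0$ would give $z^\star-\varepsilon\le\hat z\le z^\star$.

**Theorem 6.1.** *Estimating $z^\star$ within additive error $1/25$ is $\Sigma_2^p$-hard for $(1,1/4)$-dense pricing instances. This holds with one follower, uniform weights, no free rows, and boxes $X$ and $U$.*

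**Proof.** Let $\Phi(a,b)$ be a CNF formula in two groups of Boolean variables. It is $\Sigma_2^p$-complete to decide whether some $a$ makes $\Phi(a,b)$ false for every $b$ [22]. We may assume that there are $N\ge5$ variables, and that no clause repeats a variable. Put $k=2N$ and $\rho=1/(2N+2)$.

*Construction.* There is an input coordinate $j$ for each variable, and an auxiliary coordinate $j'$ for each variable $j$ of $b$. There are also three blocks $G,S,Z$ of $k$ coordinates each. Thus $3k\le T\le4k$. Table 1 defines $X$, $U$ and $p$.

**Table 1.** Data of the reduction.

| Coordinate | $x_t$ | $u_t$ | $p_t$ |
|---|---|---|---|
| Input of $a$ | $[\frac12-\rho,\frac12+\rho]$ | $\frac12$ | $\frac12$ |
| Input of $b$ | $\frac12$ | $[\frac12-\rho,\frac12+\rho]$ | $\frac12$ |
| Auxiliary | $\frac12$ | $\frac12$ | $\frac12$ |
| $G$ | $\frac12$ | $\frac12+\rho/k$ | $0$ |
| $S$ | $\frac12$ | $\frac12$ | $1$ |
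| $Z$ | $0$ | $1$ | $0$ |

Write $\zeta=\sum_{t\in Z}(1-y_t)$. For a clause $C$, let $\ell_C(y)$ be the sum of $y_j$ over its positive literals and of $1-y_j$ over its negative literals. The set $Y$ consists of the $y\in[0,1]^T$ satisfying

$$\begin{aligned}
&y_{j'}\le y_j+\zeta,\quad y_{j'}\le1-y_j+\zeta&&\text{for each variable }j\text{ of }b,\\
&y_t\le\textstyle\sum_jy_{j'}+\zeta&&\text{for }t\in G,\\
&y_t\le\ell_C(y)+\zeta&&\text{for }t\in S\text{ and each clause }C.
\end{aligned}$$

All coefficients lie in $\{0,\pm1\}$, and $y=0$ has slack at least $k\ge T/4$ in every row. After division by $T$, these are dense rows with $\gamma=1/4$. In the rest of the proof, objective values are multiplied by $T$.

*Optimal responses.* Suppose that a feasible $y$ has $\zeta>0$. Set the entries in $Z$ to 1 and those in $S$ to 0. Feasibility is restored by lowering each auxiliary entry by at most $\zeta$, and each entry in $G$ by at most $(N+1)\zeta$. The follower gains $\zeta$ and loses at most $\rho(N+1)\zeta=\zeta/2$. Hence $\zeta=0$ in every optimal response.

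Let $Q=\sum_j\min\{y_j,1-y_j\}$, summed over the variables of $b$. In an optimal response, all entries in $G$ equal $\min\{1,Q\}$, and the input entries maximize

$$\sum_j(u_j-x_j)y_j+\rho\min\{1,Q\}.\tag{13}$$

The follower is indifferent among the feasible values of the entries in $S$. The leader earns $1/2$ per unit in $G$ and loses $1/2$ per unit in $S$. All other coordinates together contribute at most $N\rho\le1/2$ in absolute value.

*Yes-instances.* Let $a$ make $\Phi(a,\cdot)$ unsatisfiable. On the inputs of $a$, set $x_j=1/2-\rho$ if $a_j=1$, and $x_j=1/2+\rho$ otherwise. By (13), every optimal response agrees with $a$ on these inputs.

Round the inputs of $b$ to nearest integers. The resulting assignment falsifies some clause $C$, and so $\ell_C(y)\le Q$. Every entry in $S$ is therefore at most $\min\{1,Q\}$. The profit is at least $-1/2$, which gives

$$z^\star\ge-\frac1{2T}\ge-\frac1{60}.$$

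*No-instances.* Given $x\in X$, put $a_j=1$ exactly when $x_j<1/2$. Choose $b$ with $\Phi(a,b)$ true. On the inputs of $b$, set $u_j=1/2+\rho$ if $b_j=1$, and $u_j=1/2-\rho$ otherwise.

The inputs $(a,b)$ maximize (13). Indeed, any other choice loses at least $\rho\sum_j|y_j-b_j|\ge\rho Q$ in the first term, and gains at most $\rho Q$ in the second. So there is an optimal response that equals 0 on $G$ and 1 on $S$. Its profit is at most $-(k-1)/2$, which gives

$$z^\star\le-\frac{k-1}{8k}\le-\frac9{80}.$$

The two bounds differ by more than $2/25$. □

Theorem 4.4 applies to these same instances for every fixed $\delta>0$.

### 6.2. Without density, the extension does not suffice

**Proposition 6.2.** *There is $\varepsilon_0>0$ such that, for every $0\le\delta<1/4$, computing a number $\hat z\in[z^\delta-\varepsilon_0,\,z^\star]$ is NP-hard for $(1,1/T)$-dense pricing instances with one follower.*

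**Proof.** Take a cubic graph on $T$ vertices, with minimum vertex cover size $\tau$. Vertex cover is APX-hard on cubic graphs [23], and $\tau\ge T/2$. Hence, for some $\alpha>0$, estimating $\tau$ within $\alpha T$ is NP-hard.

Use uniform weights, $p=0$, $Y=[0,1]^T$, the single tariff $x=(1/4,\dots,1/4)$, and

$$U=\{u\in[0,1]^T:u_s+u_t\ge1\text{ for every edge }st\}.$$

The all-ones vector has normalized slack $1/T$ in every edge row.

For $u\in U$, the vertices with $u_t\ge1/2$ form a cover. The follower sets $y_t=1$ on them under every perturbation smaller than $1/4$, so the profit is at least $\tau/(4T)$. The indicator vector of a minimum cover attains this value without perturbation. Thus $z^\delta=z^\star=\tau/(4T)$, and we may take $\varepsilon_0=\alpha/4$. □

## 7. Conclusions

For dense robust bilevel problems, a fixed amount of additional uncertainty in the benchmark separates $\Sigma_2^p$-hard approximation from a randomized polynomial-time additive approximation scheme. The scheme allows any number of followers, and their dense constraints may depend on both the leader's decision and the uncertain data. For demand response with a fixed number of budget constraints and fixed accuracy, it evaluates a bounded number of tariffs. Scenario generation can need exponentially many iterations in the same setting.

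The result concerns complexity, and we have not implemented the algorithm, whose constant $K$ is very large. The error is additive. In the application, it gives a relative guarantee only when the benchmark profit is at least a constant fraction of $RE$. It remains open how far the dependence on the accuracy can be reduced, and whether the scheme extends to integer variables or to an unbounded number of dense rows linking different followers.

## Appendix A. Proof of Proposition 3.6

**Proof.** Let $\mathcal W$ be the space of vectors $\tau$ for which $(\nu_t\tau_t)_t$ lies in the row space of $A$. Its dimension $\ell$ is at most $2r$. We have $Av''=Av$ exactly when $\langle\tau,v''-v\rangle=0$ for all $\tau\in\mathcal W$. Let $[\tau]$ denote the coordinatewise truncation of $\tau$ to $[-1,1]$.

*A bound on the distance.* By LP duality, the distance from $v'$ to the non-empty polytope $\{v''\in B:Av''=Av\}$ equals

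$$\max_{\tau\in\mathcal W}\ \min_{v''\in B}\big(\|v''-v'\|+\langle\tau,v''-v\rangle\big).$$

The inner minimum separates by coordinates. Write $z=v'-v$. Trying $v''_t=v'_t$ and $v''_t=v_t$ bounds its $t$-th term by $\nu_t\min\{\tau_tz_t,|z_t|\}$. Moreover,

$$\min\{\tau_tz_t,|z_t|\}\le[\tau]_tz_t.$$

This is immediate if $|\tau_t|\le1$. If $|\tau_t|>1$ and $\tau_tz_t\ge0$, the right-hand side is $|z_t|$. In the remaining case, it is $-|z_t|\ge\tau_tz_t$.

Thus the distance is at most $\sup_{\tau\in\mathcal W}\langle[\tau],z\rangle$. Since $|z_t|\le1$, it suffices to construct a set $\Theta(A)$ that contains a point within distance $\eta$ of every $[\tau]$.

*Construction.* Put $\rho=\eta/5$. The multiples of $\rho$ in $[-1,1]$ divide the real line into closed intervals and two closed rays. Given $\tau\in\mathcal W$, choose for each $t$ a piece that contains $\tau_t$. The vectors of $\mathcal W$ whose coordinates lie in the chosen pieces form a non-empty polyhedron without a line. Any vertex $\tau'$ of this polyhedron satisfies

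$$|[\tau']_t-[\tau]_t|\le\rho\qquad\text{for all }t.$$

Within $\mathcal W$, such a vertex is determined by $\ell$ independent equations $\tau'_t=j\rho$ with $|j|\le1/\rho$. Enumerate all such systems, and let $\Theta_0$ be the set of their truncated solutions. Then

$$|\Theta_0|\le(3T/\rho)^{2r}.\tag{A1}$$

Greedily select a maximal subset $\Theta(A)\subseteq\Theta_0$ whose pairwise distances in $\|\cdot\|$ exceed $4\rho$. Every $[\tau]$ is within $5\rho=\eta$ of this subset. The construction takes time $2^{O^*(1)}n^{O(r)}$.

*Size.* Let $N=|\Theta(A)|$, and assume $N\ge2$. Any two members differ by more than $2\rho$ on a set of coordinates of $\nu$-weight greater than $\rho$, since otherwise their distance would be at most $4\rho$.

Draw $s=\lceil2\ln N/\rho\rceil$ coordinates independently from $\nu$. For a given pair, the sample misses this set with probability at most $N^{-2}$. Hence there is a set $J$ of at most $s$ coordinates such that every pair differs by more than $2\rho$ in some coordinate of $J$.

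Apply the argument behind (A1) to the projection of $\mathcal W$ onto $J$. It gives at most $(3s/\rho)^{2r}$ vectors, and every member of $\Theta(A)$ is within $\rho$ of one of them in all coordinates of $J$. No two members can share such a vector. Therefore

$$N\le\left(\frac{9\ln N}{\rho^2}\right)^{2r}.$$

Taking logarithms and using $\ln\ln N\le\sqrt{\ln N}$ gives

$$\ln N\le2r\ln(9/\rho^2)+2r\sqrt{\ln N}.$$

So $\ln N=O^*(1)$, as required. □
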